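# A short proof of the 3/4 performance of the Fekete–Schepers bounds for bin packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fekete and Schepers introduced fast lower bounds $L_*^{(p)}$, $p\ge 2$, for one-dimensional bin packing and showed that their asymptotic worst-case performance is $3/4$. We give a short, self-contained proof. It examines a single greedy packing, and needs neither a normal form for optimal packings nor a case analysis of free capacities. It also yields the sharper inequality $L_*^{(p)}\ge\frac34\mathrm{OPT}-\frac14$. More precisely, for all integers $p\ge2$ and $m\ge1$, the largest optimum of an instance with $L_*^{(p)}=m$ is $\lfloor(4m+1)/3\rfloor$.

**Key words.** bin packing – lower bounds – dual feasible functions – worst-case analysis

## 1. Introduction

An instance of the bin packing problem (BPP) is a list of items with sizes $x_1,\dots,x_n$. One asks for the least number OPT of unit bins that can hold them. Because the problem is strongly NP-hard [6], it is often solved by a heuristic such as FIRST FIT DECREASING (FFD), whose answer is then compared with a quickly computed lower bound. The volume bound $L_1$ guarantees only half of the optimum, and the bound $L_2$ of Martello and Toth [9] guarantees two thirds. Fekete and Schepers [5] defined bounds $L_*^{(p)}$ that take linear time for sorted items and fixed $p$. Their main theorem gives these bounds an asymptotic worst-case performance of $3/4$, with $L_*^{(2)}\ge\frac34\mathrm{OPT}-1$ on every instance [5, Theorems 6 and 7].

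Their proof has two stages. The first shows that the bound is exact when all items exceed $1/3$. It rearranges an optimal packing into a normal form and treats four cases, the last by an exchange argument. The second stage adds the remaining items by FFD and distinguishes further cases according to the free capacities of the bins.

The ratio $3/4$ is also known for other bounds. Chan, Simchi-Levi, and Bramel [3] proved it for the stronger column generation bound, and Bourjolly and Rebetez [2] for a bound of Labbé, Laporte, and Mercure. Crainic, Perboli, Pezzuto, and Tadei [4] gave a general criterion for deriving such ratios. As we recall it, this criterion assumes good behavior on large items, and so corresponds to the second stage only. (We describe [2] and [4] from memory.)

In this paper, we reduce each stage to one paragraph. The main observation is that no optimal packing has to be considered. When an item larger than $1/3$ opens a bin in a greedy packing, its size tells us which dual feasible function certifies all bins opened so far. One volume inequality then finishes the proof. In it, the size of the item that opens the last bin cancels, so no cases arise.

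Several ingredients are borrowed. The outline is that of the textbook proof of $\mathrm{FFD}\le(4\,\mathrm{OPT}+1)/3$, in which the items in surplus bins are first shown to have size at most $1/3$ and are then counted by volume [1, 10]. Using an item size as the threshold of a dual feasible function comes from [5], and our volume inequality is a variant of inequality (42) there. Our tight instances are a corrected version of theirs. What we add is the direct argument of Lemma 2, which lets the textbook outline work with $L_*^{(p)}$ in place of OPT, and the exact worst case that results.

Sect. 2 fixes notation, and Sect. 3 recalls the dual feasible functions involved. The new proof is in Sect. 4, and Sect. 5 contains closing remarks. No outside result is used in any proof.

## 2. Elementary notions

An instance is a nonempty list $I=(x_1,\dots,x_n)$ of sizes in $(0,1]$; items of size zero can be discarded. We identify an item with its size. The *load* of a bin is the total size of its items, and the *volume bound* is

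$$L_1(I):=\Big\lceil\sum_{i=1}^n x_i\Big\rceil .$$

**Definition 1 (asymptotic worst-case performance).** *For a lower bound $L$ on* OPT*, put*

$$r_\infty(L):=\lim_{s\to\infty}\ \inf\left\{\frac{L(I)}{\mathrm{OPT}(I)}\ \middle|\ \mathrm{OPT}(I)\ge s\right\}.$$

(The definition in [5] is printed with a supremum, but the results there concern the infimum.)

A packing is *greedy* if it is built as follows. The items are taken in nonincreasing order of size. Each is put into any open bin that has room for it, and it *opens* a new bin if there is none. Bins are numbered in the order in which they are opened. These are the "any fit decreasing" packings of Johnson [7], and the FFD packing is one of them.

## 3. Dual feasible functions

The following notion goes back to Johnson [7] and Lueker [8].

**Definition 2 (dual feasible function).** *A map $u:[0,1]\to[0,1]$ is* dual feasible *if it takes every finite list with sum at most $1$ to a list with sum at most $1$.*

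Compositions of such maps are again dual feasible. Write $u(I):=(u(x_1),\dots,u(x_n))$. If $u$ is dual feasible, then summing over the bins of an optimal packing gives

$$L_1(u(I))\le \mathrm{OPT}(I). \tag{1}$$

For $\epsilon\in[0,\frac12]$ and integers $k\ge1$, Fekete and Schepers use the functions

$$U^{(\epsilon)}(x):=\begin{cases}1&\text{if } x>1-\epsilon,\\ x&\text{if }\epsilon\le x\le 1-\epsilon,\\ 0&\text{if } x<\epsilon,\end{cases}\qquad\quad u^{(k)}(x):=\begin{cases}x&\text{if }(k+1)x\in\mathbb Z,\\ \lfloor (k+1)x\rfloor/k&\text{otherwise.}\end{cases}$$

The next lemma only ensures that the resulting bounds are valid. We prove it for completeness.

**Lemma 1 (Fekete and Schepers).** *The functions $U^{(\epsilon)}$ and $u^{(k)}$ are dual feasible.*

*Proof.* Take a list with sum at most $1$. If some entry exceeds $1-\epsilon$, then $U^{(\epsilon)}$ maps all the others to $0$. If none does, then $U^{(\epsilon)}$ increases no entry.

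If $(k+1)x$ is an integer for every entry $x$, then $u^{(k)}$ changes nothing. Otherwise the integer $\sum\lfloor(k+1)x\rfloor$ is less than $k+1$, hence at most $k$. This suffices, because $u^{(k)}(x)\le\lfloor(k+1)x\rfloor/k$ for all $x$. □

## 4. The Fekete–Schepers bounds

### 4.1. The class $L_*^{(p)}$

For an integer $p\ge2$, the bounds in question are defined by

$$L_2(I):=\max_{\epsilon\in[0,\frac12]}L_1\big(U^{(\epsilon)}(I)\big),\qquad L_2^{(k)}(I):=\max_{\epsilon\in[0,\frac12]}L_1\big(u^{(k)}\circ U^{(\epsilon)}(I)\big),$$

$$L_*^{(p)}(I):=\max\big\{L_2(I),\,L_2^{(2)}(I),\dots,L_2^{(p)}(I)\big\}.$$

Since $U^{(0)}$ is the identity, we have $L_1\le L_*^{(p)}$. By Lemma 1 and (1), we have $L_*^{(p)}\le\mathrm{OPT}$.

### 4.2. An optimality result for large items

We need just two properties of $u^{(2)}$, both immediate from its definition: $u^{(2)}(1)=1$, and $u^{(2)}(y)\ge\frac12$ for $y>\frac13$.

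**Lemma 2.** *If bin $j$ of a greedy packing of $I$ is opened by an item $x>\frac13$, then $L_2^{(2)}(I)\ge j$.*

*Proof.* Put $\epsilon:=\min\{x,\frac12\}$, and give each item $y$ the weight $u^{(2)}(U^{(\epsilon)}(y))$. An item $y\ge x$ has $U^{(\epsilon)}(y)\ge y>\frac13$, so it weighs at least $\frac12$.

When $x$ arrives, each of the $j-1$ open bins weighs at least $1$. This is clear for a bin with two or more items. If a bin holds a single item $y$, then $y\ge x$ and $x+y>1$. Hence $y>\max\{1-x,\frac12\}=1-\epsilon$, and $y$ weighs $1$.

Counting $x$ as well, the total weight is at least $j-\frac12$. Rounding up proves the claim. □

Applying Lemma 2 to the last bin recovers Theorem 5 of [5].

**Corollary 1.** *If all items exceed $\frac13$, then $L_2^{(2)}(I)=L_*^{(2)}(I)=\mathrm{OPT}(I)$, and every greedy packing is optimal.*

### 4.3. Worst-case performance

**Theorem 1.** *Let $p\ge2$ and $m:=L_*^{(p)}(I)$. Every greedy packing of $I$ uses at most $(4m+1)/3$ bins. In particular,*

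$$L_*^{(p)}(I)\ \ge\ \tfrac34\,\mathrm{OPT}(I)-\tfrac14. \tag{2}$$

*Proof.* Let the packing use $s$ bins. We may assume $s>m$, and we have $m\ge L_1(I)\ge1$. By Lemma 2, bin $m+1$ is opened by an item of size at most $\frac13$, so all later items also have size at most $\frac13$.

Consider the moment when an item $x$ opens bin $s$. It fits into no earlier bin. Thus each of the bins $1,\dots,m$ has load greater than $1-x$. Each of the bins $m+1,\dots,s-1$ holds at least three items, since two would leave room for $x$, and so has load at least $3x$. Therefore

$$m\ \ge\ \sum_{i=1}^n x_i\ >\ m(1-x)+3x(s-1-m)+x .$$

Subtracting $m$ and dividing by $x$ gives $0>3s-4m-2$. As $s$ and $m$ are integers, $3s\le4m+1$. Finally, (2) follows from $\mathrm{OPT}(I)\le s$. □

It remains to show that this is tight. The instances in [5, Theorem 7] have sizes $\frac13\pm\varepsilon$. As printed, they allow one large and two small items to share a bin, which the argument there needs to exclude. Unequal perturbations repair this, and removing one small item makes the instances tight for every $m$.

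**Theorem 2.** *For all integers $p\ge2$ and $m\ge1$, there is an instance $I$ with $L_*^{(p)}(I)=m$ and $\mathrm{OPT}(I)=\lfloor(4m+1)/3\rfloor$.*

*Proof.* Put $\delta:=1/(18mp)$. Let $I$ consist of $2m$ items of size $a:=\frac13+3\delta$ and $m-1$ items of size $b:=\frac13-\delta$. Then $\frac14<b<a<\frac12$ and $a+2b>1$.

A bin holds at most three items, and at most two if one of them has size $a$. If we charge $\frac12$ for each $a$ and $\frac13$ for each $b$, no bin is charged more than $1$. Hence

$$\mathrm{OPT}(I)\ \ge\ \Big\lceil m+\frac{m-1}3\Big\rceil=\Big\lfloor\frac{4m+1}3\Big\rfloor. \tag{3}$$

Each $U^{(\epsilon)}$ maps a size below $\frac12$ to itself or to $0$, so all maxima over $\epsilon$ are attained at $\epsilon=0$. In particular, $L_2(I)=\lceil m-\frac13+(5m+1)\delta\rceil=m$.

Now let $2\le k\le p$ and $t:=(k+1)/3$. By the choice of $\delta$,

$$t-\tfrac13<(k+1)b<t<(k+1)a<t+\tfrac13 .$$

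Since $t$ is a multiple of $\frac13$, the open intervals $(t-\frac13,t)$ and $(t,t+\frac13)$ contain no integer. So $k\,u^{(k)}(a)=\lfloor(k+1)a\rfloor\le t$ and $k\,u^{(k)}(b)=\lfloor(k+1)b\rfloor<t$. The integer $k\big(2u^{(k)}(a)+u^{(k)}(b)\big)$ is therefore less than $3t=k+1$. It follows that $2u^{(k)}(a)+u^{(k)}(b)\le1$, and so $L_2^{(k)}(I)\le m$.

Thus $L_*^{(p)}(I)=m$, and Theorem 1 gives equality in (3). □

The main theorem of [5] follows.

**Theorem 3 (Fekete and Schepers).** *For every integer $p\ge2$, we have $r_\infty(L_*^{(p)})=\frac34$.*

*Proof.* By (2), the infimum in Definition 1 is at least $\frac34-\frac1{4s}$. The instances of Theorem 2 with $m\to\infty$ show that it is at most $\frac34$. □

## 5. Conclusions

We have derived the $3/4$ guarantee by inspecting a greedy packing at two moments: when it first exceeds the lower bound, and when it opens its last bin. Theorems 1 and 2 together determine the worst case for every $p\ge2$ and every value of $L_*^{(p)}$.

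The proof of Theorem 1 uses only $m\ge L_1(I)$ and $m\ge L_2^{(2)}(I)$. Hence the simpler bound $\max\{L_1,L_2^{(2)}\}$ already satisfies (2). By Theorem 2, the other components of $L_*^{(p)}$ do not improve this worst case, although the experiments in [5] show that they help in practice.
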